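# Minimax Rates for Semidefinite Programming with a High-Dimensional Covariance Perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a semidefinite program in $n$ variables whose $p\times p$ constraint contains an unknown covariance matrix, and ask how well its optimal value can be estimated from $N$ observations. We assume a logarithmic Sobolev inequality, a bounded optimal slack matrix, and a dual solution of trace at most $1$ and norm at most $M/p$. For $n\log(pN)\le p^{2-\delta}$ we construct an estimator with error of order
$$\min\Big\{1,\Big(\frac{\log(2M)\,\log(1+(p/N)^{1/4})}{\log p}\Big)^2\Big\}.$$
For $3\le M\le p$ and large $p$, no estimator has a better worst-case rate, even for Gaussian minimum trace factor analysis. For fixed $M$ and arbitrary $n$, consistent estimation is possible with $o(p)$ observations. In Gaussian factor models with bounded covariance and leverages at most $\mu<1/2$, the unique variances can be estimated uniformly consistently in mean absolute error if and only if $N\ge p^{1-o(1)}$. The factors may outnumber the observations.

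**Keywords:** High dimension, minimax rate, minimum trace factor analysis, perturbation, semidefinite programming.

## 1 Introduction

Let $Y$ be a random vector in $\mathbb R^p$ with covariance matrix $\Sigma_0$. Let $A_1,\dots,A_n$ be linearly independent elements of the space $\mathbb S^p$ of real symmetric matrices, and put $\mathcal A(x)=\sum_i x_iA_i$. Following Shapiro [21], we study the semidefinite program (SDP)
$$\min_{x\in\mathbb R^n}c^Tx\quad\text{subject to }\Sigma_0+\mathcal A(x)\succcurlyeq0,\tag{1.1}$$
with optimal value $\vartheta^*$. Only an independent sample $Y_1,\dots,Y_N$ is available. The sample average approximation (SAA) substitutes the sample covariance $S$ and solves
$$\min_{x\in\mathbb R^n}c^Tx\quad\text{subject to }S+\mathcal A(x)\succcurlyeq0.\tag{1.2}$$

For fixed $p$, Shapiro [21] proved central limit theorems for (1.2). Gao and Yiu [7] added moderate deviations and a law of the iterated logarithm, with confidence intervals and tests as motivation. The main example is minimum trace factor analysis (MTFA), which gives the greatest lower bound to the reliability of a test [3]. In that example the SAA is known to be seriously biased at ordinary sample sizes [5], [22]. High-dimensional guarantees for related methods [15], [27] concern the recovery of a factor space whose eigenvalues exceed the sampling noise. Kong and Valiant [11] showed that the spectrum of $\Sigma_0$ can be estimated with $N=o(p)$. See [24] and [1] for minimax spectrum estimation in the additive Gaussian and quantum models. The spectrum of $\Sigma_0$, however, does not determine $\vartheta^*$.

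We ask for the best convergence rate that any estimator of $\vartheta^*$ can have. Suppose that $Y$ and the optimal slack are normalized as in (A0) and (A1) below, and that some dual solution has trace at most $1$ and norm at most $M/p$. Nondegeneracy, strict complementarity and uniqueness are not assumed. Define
$$\rho(M)=\min\Big\{1,\Big(\frac{\log(2M)\,\log(1+(p/N)^{1/4})}{\log p}\Big)^2\Big\}.\tag{1.3}$$
If $n\log(pN)\le p^{2-\delta}$, we construct an estimator $\tilde\vartheta_N$, which does not depend on $M$, such that
$$P\big(0\le\vartheta^*-\tilde\vartheta_N\le C\rho(M)\big)\ge1-Ce^{-p}.\tag{1.4}$$
Conversely, for $3\le M\le p$ and large $p$, the Gaussian MTFA problems satisfying these conditions obey
$$\inf_{\hat\theta}\sup_{\Sigma_0}E|\hat\theta-\vartheta^*|\ge\rho(M)/C.\tag{1.5}$$
So for fixed $M\ge3$ and $N\asymp p$ the optimal rate is $(\log p)^{-2}$, whereas the SAA can be inconsistent. For $N\ge p$ the optimal rate is $\sqrt{p/N}\,(\log p)^{-2}$.

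We prove three further results.

- For fixed $M$, a second estimator is consistent with $N=o(p)$ and no restriction on $n$. We do not determine the sharp rate when $n=p^{2-o(1)}$.
- For Gaussian factor models with bounded covariance and leverages at most $\mu<1/2$, the minimax rate for the vector of unique variances is $\rho(1)$, provided $\log(pN)\le\sqrt p$.
- In the same models with $N\asymp p$, a known small lower bound $\lambda$ on the nonzero factor eigenvalues improves the minimax rate for $\vartheta^*$ to $p^{-\Theta(\sqrt\lambda)}$.

The first estimator replaces the constraint in (1.1) by a bound on $\operatorname{tr}g(\Sigma_0+\mathcal A(x))$, where $g$ is a polynomial that grows rapidly on the negative axis. We estimate this trace without bias, uniformly in $x$. Polynomial approximation and moment matching go back to [14], [4] and were applied to matrices in [11], [24]. The growth of Chebyshev polynomials just outside an interval was used in this way in [26], and a scalar variance problem with a related logarithmic rate appears in [12]. Our bias correction is a form of the generalized jackknife [8] with complex coefficients. Complex arguments were used for unbiased estimation in [23], and [10] gives a different bias reduction for covariance functionals.

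Section 2 contains the upper bounds. Section 3 treats factor analysis and proves the lower bounds. Auxiliary results are in Appendix A.

We use the following notation. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $A\bullet B=\operatorname{tr}(AB)$. We write $z_-=\max(-z,0)$, and $T_m$ is the Chebyshev polynomial of degree $m$. Functions of matrices are understood in the sense of functional calculus. The constant $C$, and the constants in $\lesssim$ and $\asymp$, depend only on parameters declared fixed. A statement holding with probability $1-Ce^{-p}$ need only be proved for large $p$.

## 2 Estimation of the optimal value

We use the following conditions, where $1\le M\le p$.

**(A0).** $EY=0$, and $\operatorname{Ent}f^2(Y)\le2E|\nabla f(Y)|^2$ for all smooth $f$.

**(A1).** Problem (1.1) has an optimal solution $x^*$ with $\Upsilon:=\Sigma_0+\mathcal A(x^*)\preccurlyeq I$.

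**(A2).** There is $\Lambda\succcurlyeq0$ with $\Lambda\bullet A_i=c_i$ for all $i$, $\Lambda\bullet\Upsilon=0$, $\operatorname{tr}\Lambda\le1$ and $\|\Lambda\|\le M/p$.

Condition (A0) implies $\Sigma_0\preccurlyeq I$, and it holds for every centered Gaussian vector with $\Sigma_0\preccurlyeq I$. An unknown mean is removed by passing to $(Y_{2i-1}-Y_{2i})/\sqrt2$. Other known bounds reduce to the constants above by rescaling $Y$ and $c$. For $M=p$ the last inequality of (A2) is automatic.

Put $Z(x)=\Sigma_0+\mathcal A(x)$ and $S=N^{-1}\sum_iY_iY_i^T$. Under (A0) and (A1) we have $\|\mathcal A(x^*)\|\le1$. Under (A2),
$$c^Tx-\vartheta^*=\Lambda\bullet Z(x)\quad(x\in\mathbb R^n),\qquad\|\Lambda\|_F\le\sqrt{M/p}.\tag{2.1}$$

### 2.1 A weighted sample covariance

For an integer $1\le m\le N$, define complex numbers $\omega_1,\dots,\omega_m$ by
$$\sum_{k=0}^m\frac{z^k}{k!}=\prod_{j=1}^m(1+\omega_jz).$$
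Let $S_1,\dots,S_m$ be the sample covariances of $m$ disjoint groups of $\lfloor N/m\rfloor$ observations. Set
$$\tilde S=\sum_{j=1}^m\omega_jS_j,\qquad\Delta=\tilde S-\Sigma_0,\qquad\sigma=C_0\big(\sqrt{p/N}+p/N\big).$$
Let $\mathbf Y$ be the $N\times p$ data matrix, and let $\mathcal G=\{\|S-\Sigma_0\|\le\sigma,\ \|\Delta\|\le\sigma\}$.

**Lemma 2.1.** *Let (A0) hold, and let $C_0\ge1$ be a sufficiently large absolute constant. Then*

*(1). $EF(\tilde S)=F(\Sigma_0)$ for every polynomial $F$ of degree at most $m$ in the matrix entries.*

*(2). $P(\max\{\|S-\Sigma_0\|,\|\Delta\|\}>u\sigma)\le e^{-up}$ for all $u\ge1$.*

*(3). On $\mathcal G$, the map $\mathbf Y\mapsto\tilde S$ is $24\sqrt{(1+\sigma)/N}$-Lipschitz for the Frobenius norms.*

*Proof.* (1). The logarithm of the defining product is $z+O(z^{m+1})$. Hence $\sum_j\omega_j=1$, and $\sum_j\omega_j^k=0$ for $2\le k\le m$. For $U\in\mathbb S^p$, let $\kappa_k$ be the cumulants of $U\bullet S_1$. As formal power series,
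$$Ee^{tU\bullet\tilde S}=\exp\Big\{\sum_{k\ge1}\frac{\kappa_kt^k}{k!}\sum_j\omega_j^k\Big\}=e^{tU\bullet\Sigma_0}+O(t^{m+1}).$$
This proves the claim for powers of linear forms, and these span all polynomials.

(2). For $|z|\le m/6$,
$$\sum_{k>m}|z|^k/k!\le\sum_{k>m}(e/6)^k<e^{-m/6}\le|e^z|.$$
The truncated exponential therefore has no zero in this disc, so $|\omega_j|\le6/m$. Consequently $\tilde S=\sum_ib_iY_iY_i^T$ with $\sum_ib_i=1$ and $|b_i|\le12/N$. The same holds for $S$.

For a real unit vector $v$, the variable $v^TY$ is sub-Gaussian by Proposition A.1(1). Bernstein's inequality, applied to real and imaginary parts, gives
$$P(|v^T\Delta v|>t)\le4\exp\{-N\min(t,t^2)/C\}.$$
A union bound over a $1/4$-net of the sphere with at most $9^p$ points proves (2).

(3). Use $\tilde S=\mathbf Y^T\operatorname{diag}(b)\mathbf Y$ and the bound $\|\mathbf Y\|^2\le N(1+\sigma)$ on $\mathcal G$. $\square$

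### 2.2 Convergence rates

In this subsection, fix $\delta\in(0,1]$ and assume
$$n\log(pN)\le p^{2-\delta}.\tag{2.2}$$
Put
$$\ell=\Big\lfloor\frac{\delta\log p}{240\log(1+\sqrt\sigma)}\Big\rfloor,\qquad m=\max(4\ell,1),\qquad\eta=p^{-\delta/4}.$$
If $\ell\ge1$, then $N\ge\sqrt p$ and $m\le N^{1/4}(\log p)/30\le N$, so $\tilde S$ is defined. For a real polynomial $f$, write
$$h_f(x)=\frac1p\operatorname{tr}f(Z(x)),\qquad\hat h_f(x)=\frac1p\operatorname{Re}\operatorname{tr}f(\tilde S+\mathcal A(x)).$$
Let $\mathcal X=\{x:\|\mathcal A(x)\|\le2,\ Z(x)\succcurlyeq-3\sigma I\}$.

**Lemma 2.2.** *Let (A0) and (2.2) hold, and let $\ell\ge1$. If $\deg f\le m$ and $|f|\le1$ on $[0,4]$, then*
$$P\Big(\sup_{x\in\mathcal X}|\hat h_f(x)-h_f(x)|>3\eta\Big)\le Ce^{-p}.$$

*Proof.* Put $K=(1+\sqrt\sigma)^{6m}\le p^{\delta/10}$. By Proposition A.1(3), $|f|\le K$ within distance $5\sigma$ of $[0,4]$. By Cauchy's estimate, $|f'|\le K/\sigma$ within distance $4\sigma$.

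The matrices whose numerical range lies within $4\sigma$ of $[0,4]$ form a convex set. On $\mathcal G$ this set contains $Z(x)$ and $Z(x)+\Delta$ for every $x\in\mathcal X$. For $X,X'$ in this set, integration along the segment and Proposition A.1(4) give
$$|\operatorname{tr}f(X)-\operatorname{tr}f(X')|\le(3K/\sigma)\|X-X'\|_*.\tag{2.3}$$

Fix $x\in\mathcal X$. By (2.3) and Lemma 2.1(3), the restriction of $\hat h_f(x)$ to $\mathcal G$ is Lipschitz in $\mathbf Y$ with constant
$$\frac{3K}{\sigma\sqrt p}\cdot24\sqrt{\frac{1+\sigma}N}\le\frac{CK}p,$$
because $(1+\sigma)/\sigma^2\le2N/p$. It is also bounded by $K$. Extend it to a function $H$ on $\mathbb R^{N\times p}$ with the same two properties.

Let $U=\max(1,\|\Delta\|/\sigma)$. The eigenvalues of $Z(x)+\Delta$ always lie within $4U\sigma$ of $[0,4]$. Hence
$$|\hat h_f(x)|\le(1+2\sqrt{U\sigma})^{2m}\le K^U.$$
By Lemma 2.1, $E\hat h_f(x)=h_f(x)$ and $EK^{2U}\le2K^2$. The Cauchy–Schwarz inequality now gives $|EH-h_f(x)|\le3Ke^{-p/2}\le\eta/2$. By Proposition A.1(1),
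$$P\big(\mathcal G\cap\{|\hat h_f(x)-h_f(x)|>\eta\}\big)\le2e^{-\eta^2p^2/(CK^2)}\le2e^{-p^{2-0.7\delta}/C}.\tag{2.4}$$

On $\mathcal G$, (2.3) also shows that $\hat h_f-h_f$ is $6K/\sigma$-Lipschitz on $\mathcal X$ for the norm $\|\mathcal A(\cdot)\|$. The set $\mathcal X$ has a net of mesh $\eta\sigma/(6K)$ with at most
$$(1+24K/(\eta\sigma))^n\le e^{Cn\log(pN)}\le e^{Cp^{2-\delta}}$$
points. Summing (2.4) over this net completes the proof. $\square$

For $\ell\ge1$ define the polynomials
$$F(z)=\frac{2\,(1-T_\ell(1-z/2))}{\ell^2z},\qquad g(z)=\frac{\ell^4}{16}\int_z^4(y-z)F(y)^4\,dy.$$

**Lemma 2.3.** *The polynomial $g$ has degree at most $4\ell$. It is convex and nonnegative on $\mathbb R$, and $g\le1$ on $[0,4]$. If $4/\ell^2\le t\le2$, then $g(-t)\ge e^{\ell\sqrt t/2}/C$.*

*Proof.* The degree, convexity and nonnegativity follow from the definition. For $z=4\sin^2u$ we have $F(z)=(\sin\ell u/(\ell\sin u))^2$. Thus $0\le F(z)\le\min(1,4/(\ell^2z))$ on $[0,4]$, and on that interval
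$$g\le g(0)\le\int_0^\infty s\min(1,s^{-4})\,ds=1.$$

For $0<y\le2$, write $y=4\sinh^2u$ and $s=\ell^2y/4$. Then $\ell u\ge\sqrt s/2$, so $F(-y)=\sinh^2(\ell u)/s\ge e^{\sqrt s/2}/C$. With $s_t=\ell^2t/4\ge1$, it follows that
$$g(-t)\gtrsim\int_{s_t/4}^{s_t/2}(s_t-s)e^{2\sqrt s}\,ds\gtrsim e^{\sqrt{s_t}}.\qquad\square$$

Let $\tilde x_N$ be a measurably chosen optimal solution of
$$\min_xc^Tx\quad\text{subject to }\ \|\mathcal A(x)\|\le2,\quad S+\mathcal A(x)\succcurlyeq-2\sigma I,\quad\hat h_g(x)\le2,\tag{2.5}$$
and put $\tilde\vartheta_N=c^T\tilde x_N$. The last constraint is omitted if $\ell=0$. If (2.5) is infeasible, we put $\tilde x_N=0$.

**Theorem 2.1.** *Let (A0), (A1) and (2.2) hold. With probability at least $1-Ce^{-p}$, the following statements are true for all $M\in[1,p]$.*

*(1). The point $x^*$ is feasible for (2.5). In particular $\tilde\vartheta_N\le\vartheta^*$.*

*(2). For every feasible point $x$ of (2.5), and every $\Lambda\succcurlyeq0$ with $\operatorname{tr}\Lambda\le1$ and $\|\Lambda\|\le M/p$,*
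$$\Lambda\bullet Z(x)\ge-C\rho(M).$$

*(3). If (A2) holds, then $0\le\vartheta^*-\tilde\vartheta_N\le C\rho(M)$.*

*Proof.* We work on $\mathcal G$, intersected when $\ell\ge1$ with the event that $|\hat h_g-h_g|\le3\eta\le1$ on $\mathcal X$.

(1). The first two constraints hold at $x^*$. By (A1) and Lemma 2.3, $h_g(x^*)\le1$, which gives the third.

(2). Put $t=-\Lambda\bullet Z(x)$. Since $Z(x)\succcurlyeq-2I$, we have $t\le2$. Note also that
$$\log(1+\sqrt\sigma)\le C\log(1+(p/N)^{1/4}).\tag{2.6}$$
If $\ell=0$, then (2.6) gives $\rho(M)\ge1/C$, and we are done.

Let $\ell\ge1$. Feasibility implies $x\in\mathcal X$, so $h_g(x)\le3$. Write $Z(x)=\sum_jz_jv_jv_j^T$ with orthonormal $v_j$. The weights $v_j^T\Lambda v_j$ lie in $[0,M/p]$ and sum to at most $1$. Placing the remaining mass at zero and applying Jensen's inequality, we get
$$g(-t)\le\sum_j(v_j^T\Lambda v_j)g(z_j)+g(0)\le3M+1.$$
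Lemma 2.3 yields $t\le C\log^2(2M)/\ell^2$. Together with $t\le2$ and (2.6), this proves (2).

(3). Combine (1), (2) and (2.1). $\square$

**Remark 2.1.** Although $\hat h_g$ need not be convex, the rate $\rho(M)$ is attained with polynomially many arithmetic operations when (A2) holds, $N\le p^{1+\delta/4}$, and the $\omega_j$ are given. In this range $m^2\eta\to0$.

Work on the event of the preceding proof. On each segment in $\mathcal X$, the difference $\hat h_g-h_g$ is a polynomial of degree at most $m$, bounded by $3\eta$. Markov's inequality and the convexity of $h_g$ give
$$\nabla\hat h_g(x)^T(y-x)\le h_g(y)-h_g(x)+6m^2\eta\qquad(x,y\in\mathcal X).$$
Points of the ball $\mathcal B=\{y:\|\mathcal A(y-x^*)\|_F\le p^{-3}\}$ satisfy the first two constraints of (2.5), and they have $h_g\le3/2$ by (2.3). Hence, if $x$ violates only the third constraint, $\nabla\hat h_g(x)$ strictly separates $x$ from $\mathcal B$.

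Run the ellipsoid method from $\{\|\mathcal A(x)\|_F\le2\sqrt p\}$. Cut by a violated matrix inequality, by this gradient, or by $c$ at a feasible center. After $O(n^2\log p)$ steps the volume is below that of $\mathcal B$, so a cut of the last kind has removed a point of $\mathcal B$. The corresponding center is feasible and has $c^Tx\le\vartheta^*+p^{-3}$. Theorem 2.1(2) applies to it.

A gap in the spectrum of the slack matrix gives a polynomial rate.

**Theorem 2.2.** *Fix $\gamma>0$. Let (A0)–(A2) and (2.2) hold, with $N\ge\gamma p$. Suppose that the nonzero eigenvalues of $\Upsilon$ are at least a known $\lambda\in(0,1]$. Then there is an estimator $\tilde\vartheta_{N,\lambda}$ with*
$$P\big(0\le\vartheta^*-\tilde\vartheta_{N,\lambda}\le C\sqrt M\,p^{-\sqrt\lambda/C}\big)\ge1-Ce^{-p}.$$

*Proof.* Here $\ell\ge(\log p)/C$. Put
$$Q(z)=T_\ell\Big(\frac{4+\lambda-2z}{4-\lambda}\Big)\Big/T_\ell\Big(\frac{4+\lambda}{4-\lambda}\Big),\qquad f(z)=\frac{z^2Q(z)^2}{16}.$$
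Then $|Q|\le1$ on $[0,4]$, $|Q|\le2e^{-\ell\sqrt\lambda}$ on $[\lambda,4]$, and $Q\ge1$ on $(-\infty,0]$. Replace the last constraint of (2.5) by
$$\hat h_f(x)\le\tau:=4e^{-2\ell\sqrt\lambda}+3\eta,$$
and let $\tilde\vartheta_{N,\lambda}$ be the resulting estimator.

By Lemma 2.2, with the required probability $x^*$ is feasible and every feasible $x$ has $h_f(x)\le2\tau$. Thus $\|Z(x)_-\|_F^2\le32\tau p$, and (2.1) gives $c^Tx-\vartheta^*\ge-\sqrt{32M\tau}$. $\square$

### 2.3 An arbitrary number of variables

The net in Lemma 2.2 is too large when $n$ is of order $p^2$. We avoid it by running a gradient method directly on the complex matrix $\tilde S$.

**Theorem 2.3.** *Fix $M\ge1$ and $\gamma,\epsilon\in(0,1)$. There is an estimator $\check\vartheta_N$ such that, for every $n$, every problem satisfying (A0)–(A2), and every $N\ge\gamma p$,*
$$P(|\check\vartheta_N-\vartheta^*|>\epsilon)\le Ce^{-p}.$$
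*It is computed from $\tilde S$ by a bounded number of matrix exponentials and linear projections. Consequently, for some sequence $N(p)=o(p)$ depending only on $M$, the value $\vartheta^*$ can be estimated consistently, uniformly over all these problems.*

*Proof.* Let $\Pi$ be the Frobenius-orthogonal projection onto $V=\mathcal A(\mathbb R^n)$. Let $B\in V$ be determined by $B\bullet A_i=c_i$. Then $B=\Pi\Lambda$, so $\|B\|_F\le\sqrt{M/p}$.

*Step 1: an iteration for the population problem.* Put $a=\epsilon/(9M^2)$ and $J=\lceil a^{-2}\rceil$, and define
$$\chi(z)=\max_{0\le y\le2M}(-yz-ay^2/2),\qquad\Phi(H)=B\bullet H+p^{-1}\operatorname{tr}\chi(\Sigma_0+H)\quad(H\in V).$$
The function $\Phi$ is convex, its gradient is $(pa)^{-1}$-Lipschitz, and $\Phi(\mathcal A(x^*))=\vartheta^*$. With $\varphi_0(z)=\min(z_-,2Ma)$, gradient descent reads
$$H^0_0=0,\qquad H^0_{t+1}=H^0_t-paB+\Pi\varphi_0(\Sigma_0+H^0_t).$$
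Since $\|\mathcal A(x^*)\|_F^2\le p$, Proposition A.1(5) gives $\Phi(H^0_J)\le\vartheta^*+1/(2Ja)$.

Let $e=B\bullet H^0_J-\vartheta^*$ and $y=p^{-1}\operatorname{tr}(\Sigma_0+H^0_J)_-$. By (2.1), $e\ge-My$. Since $\chi(z)\ge2Mz_--2aM^2$, we also have $e+2My\le2aM^2+a/2\le\epsilon/3$. Hence $|e|\le\epsilon/3$.

For $R\ge1$, choose a real trigonometric polynomial $\varphi$ with $|\varphi-\varphi_0|\le1/R$ on $[-R,R]$ and $|\varphi|\le2Ma+1$ on $\mathbb R$. Extend $\Pi$ complex-linearly. For complex symmetric $X$, define the entire maps
$$H_0(X)=0,\qquad H_{t+1}(X)=H_t(X)-paB+\Pi\varphi(X+H_t(X)).\tag{2.7}$$
For $t\le J$, the matrix $Z=\Sigma_0+H_t(\Sigma_0)$ has $\|Z\|_F\le C\sqrt p$, with $C$ independent of $R$. At most $Cp/R^2$ of its eigenvalues lie outside $[-R,R]$, so $\|\varphi(Z)-\varphi_0(Z)\|_F\le C\sqrt p/R$. The exact gradient step is nonexpansive, and therefore $\|H_J(\Sigma_0)-H^0_J\|_F\le CJ\sqrt p/R$. Fix $R=R(M,\epsilon)$ so large that
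$$|B\bullet H_J(\Sigma_0)-\vartheta^*|\le2\epsilon/3.\tag{2.8}$$
We take $m=\lceil2\log p\rceil$ in the definition of $\tilde S$, and set $\check\vartheta_N=\operatorname{Re}B\bullet H_J(\tilde S)$.

*Step 2: Lipschitz bounds.* For complex symmetric $X$ and real $s$, we have $\|e^{isX}\|\le e^{|s|\|\operatorname{Im}X\|}$. By Duhamel's formula, $\varphi$ is Frobenius-Lipschitz on $\{\|\operatorname{Im}X\|\le K\}$, with a constant depending only on $\varphi$ and $K$. Given constants $K_0,\dots,K_{t-1}$, it follows from (2.7) that $H_t$ is $C$-Lipschitz on
$$\mathcal D_t=\{X:\|\operatorname{Im}(X+H_s(X))\|\le K_s\text{ for all }s<t\}.$$
This set contains $\Sigma_0$. The same induction, using that $H_s(\Sigma_0)$ is real, gives
$$\|H_t(X)-H_t(\Sigma_0)\|_F\le C\qquad\text{if }\|X-\Sigma_0\|_F\le1.\tag{2.9}$$

*Step 3: the imaginary parts stay bounded.* We choose the constants $K_t$ inductively so that the events
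$$\mathcal G_t=\mathcal G\cap\{\Sigma_0+z\Delta\in\mathcal D_t\text{ for all complex }|z|\le2^{J+1-t}\},\qquad0\le t\le J,$$
have probability at least $1-Ce^{-p}$. For $t=0$ this is Lemma 2.1(2). Note that $\sigma\le C$.

Assume the claim for some $t\le J$. Fix $|z|\le2^{J-t}$ and $U\in\mathbb S^p$ with $\|U\|_F\le1$. Expand
$$G(X):=U\bullet(H_t(\Sigma_0+X)-H_t(\Sigma_0))=\sum_{j\ge1}G_j(X)$$
into homogeneous polynomials. On $\mathcal G_t$ we have $|G(\zeta\Delta)|\le C\sqrt p$ for $|\zeta|\le2^{J+1-t}$. By Cauchy's estimates, the terms with $j>m$ contribute at most $C\sqrt p\,2^{-m}\le Cp^{-1/2}$ to $G(z\Delta)$ on that event.

For $1\le j\le m$, Lemma 2.1(1) gives $EG_j(\Delta)=0$. By (2.9), $|G_j(X)|\le C\|X\|_F^j$. Lemma 2.1(2) and the Cauchy–Schwarz inequality then give
$$E[|G_j(z\Delta)|;\mathcal G_t^c]\le(C\sqrt p)^je^{-p/2}.$$
Summing over $j$, we obtain $|E[G(z\Delta);\mathcal G_t]|\le Cp^{-1/2}$.

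On $\mathcal G_t$, the function $\mathbf Y\mapsto G(z\Delta)$ is bounded by $C\sqrt p$. It is $Cp^{-1/2}$-Lipschitz there by Step 2 and Lemma 2.1(3). Extend its real and imaginary parts with the same properties. The extensions have means $O(p^{-1/2})$, so Proposition A.1(1) yields
$$P(\mathcal G_t\cap\{|G(z\Delta)|>s\})\le4e^{-ps^2/C},\qquad s\ge1.\tag{2.10}$$

Apply (2.10) with $U=vv^T$, where $v$ runs over a $1/4$-net of the unit sphere, and with $z$ running over a $p^{-1/2}$-net of the disc. There are at most $Cp\,9^p$ pairs. On $\mathcal G_t$ the map $z\mapsto H_t(\Sigma_0+z\Delta)$ is $C\sqrt p$-Lipschitz. Taking $s$ to be a large constant, we find that with probability at least $1-Ce^{-p}$,
$$\sup_{|z|\le2^{J-t}}\|\operatorname{Im}H_t(\Sigma_0+z\Delta)\|\le C.$$
Since $\|z\Delta\|\le C$ on $\mathcal G$, this provides $K_t$ and completes the induction.

Finally, use (2.10) with $t=J$, $z=1$ and $U=\sqrt{p/M}\,B$. With probability at least $1-Ce^{-p}$ we get $|\check\vartheta_N-B\bullet H_J(\Sigma_0)|\le Cp^{-1/2}$. Together with (2.8), this proves the probability bound. The last assertion follows by letting $\gamma$ and $\epsilon$ tend to zero sufficiently slowly with $p$. $\square$

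## 3 Factor analysis

We write the MTFA problem as
$$\min_{x\in\mathbb R^p}p^{-1}\mathbf 1^Tx\quad\text{subject to }\Sigma_0+\operatorname{diag}(x)\succcurlyeq0.\tag{3.1}$$
In this section $Y\sim\mathcal N(0,\Sigma_0)$. A factor model is a decomposition
$$\Sigma_0=\operatorname{diag}(\psi)+L\preccurlyeq I,\qquad\psi\ge0,\quad L\succcurlyeq0.$$
Suppose that a correlation matrix $R$ satisfies $RL=0$. Then $x^*=-\psi$ is optimal, $\vartheta^*=-p^{-1}\sum_i\psi_i$, and (A0)–(A2) hold with $\Lambda=R/p$ and $M=\|R\|$. We consider three classes of models.

- $\mathcal F_r$: the rank of $L$ is at most $r$, and there is such an $R$ with $\|R\|\le M_r:=2p/(p-r)$.
- $\mathcal I_\mu$: the leverages, that is, the diagonal entries of the orthogonal projection onto the range of $L$, are at most $\mu$.
- $\mathcal I_{\mu,\lambda}$: the models in $\mathcal I_\mu$ for which the nonzero eigenvalues of $L$ are at least $\lambda$.

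By Proposition A.2, the condition on $R$ in $\mathcal F_r$ holds for most factor spaces when $p-r\ge p^{0.99}$. The threshold $\mu<1/2$ for recovery from the exact covariance is due to Saunderson, Chandrasekaran, Parrilo and Willsky [18]. For a class $\mathcal F$, put
$$\mathcal R(\mathcal F)=\inf_{\hat\theta}\sup_{\mathcal F}E|\hat\theta-\vartheta^*|.$$

**Lemma 3.1.** *Let $p$ be large, $N\ge\sqrt p$, $1\le q<p$ and $d=p-q+1$. Put*
$$w=\tfrac18\min(1,\sqrt{d/N}),\qquad\theta=\tfrac18\min(1,N/d),\qquad m=\Big\lceil\frac{3\log p}{\log(1/\theta)}\Big\rceil.$$
*Let $\nu_0,\nu_1$ be probability measures on $[-w,w]$ whose first $m$ moments agree. Let $\mathbb P_h$ be the law of the sample when*
$$\Sigma_0=I+\sum_{i=1}^q(a_i-w)u_iu_i^T,\tag{3.2}$$
*where the $a_i$ are independent with law $\nu_h$, and $(u_i)$ is an independent uniform orthonormal frame. Then $\operatorname{TV}(\mathbb P_0,\mathbb P_1)\le p^{-1/2}$.*

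*Proof.* We change the law of one $a_i$ at a time, and condition on the other pairs $(a_j,u_j)$. The projection of the sample onto the span of those $u_j$ is independent of the remaining projection, and its law is unchanged. It therefore suffices to compare samples from $\mathcal N(0,I_d+buu^T)$, where $u$ is uniform on the unit sphere of $\mathbb R^d$ and $b=a_i-w$.

Let $\mathcal L_{b,u}$ be the likelihood ratio of this sample against the standard Gaussian law. A Gaussian integral gives
$$E(\mathcal L_{b,u}\mathcal L_{b',u'})=(1-bb'(u^Tu')^2)^{-N/2}.$$
Also $E(u^Tu')^{2j}=(1/2)_j/(d/2)_j$, where $(x)_j$ is the rising factorial. Let $D_j$ be the difference between the $j$th moments of $b$ under the two laws. Then $D_j=0$ for $j\le m$, and $|D_j|\le2(2w)^j$. The squared $L^2$ distance between the two mixed likelihood ratios is
$$\sum_{j>m}D_j^2\frac{(N/2)_j(1/2)_j}{j!\,(d/2)_j}\le4\sum_{j>m}(2w)^{2j}\prod_{s=0}^{j-1}\frac{N+2s}{d+2s}.$$

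If $N\ge d$, each factor of the product is at most $N/d$. If $N<d$, each factor is at most $1$, and the first $m$ factors are at most $2N/d$, because $2m\le4\log p\le N$. In both cases the right side is at most $4\theta^m\le4p^{-3}$. Each of the $q$ changes therefore costs at most $p^{-3/2}$ in total variation. $\square$

**Theorem 3.1.** *Fix $\kappa,\gamma\in(0,1)$ and $\mu\in(0,1/2)$. Let $p$ be sufficiently large, and let $\log(pN)\le\sqrt p$. Then*

*(1). For $\kappa p\le r\le p-2$,*
$$\mathcal R(\mathcal F_r)\asymp\rho(M_r).$$

*(2). The optimal value and the optimal solution have the same minimax rate over $\mathcal I_\mu$:*
$$\mathcal R(\mathcal I_\mu)\asymp\inf_{\hat\psi}\sup_{\mathcal I_\mu}\frac1p\sum_{i=1}^pE|\hat\psi_i-\psi_i|\asymp\rho(1).$$
*The second rate is attained by $\hat\psi=-\tilde x_N$.*

*(3). If $\gamma p\le N\le p/\gamma$ and $0<\lambda\le\lambda_0(\mu,\gamma)$, then*
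$$\lambda\,p^{-C\sqrt\lambda}\lesssim\mathcal R(\mathcal I_{\mu,\lambda})\lesssim p^{-\sqrt\lambda/C}.$$

*Proof. Upper bounds.* Condition (2.2) holds with $n=p$ and $\delta=1/2$. The losses of our estimators are bounded, and $e^{-p}$ is negligible compared with each claimed rate. Thus Theorem 2.1 gives the upper bound in (1).

For $\mathcal I_\mu$ we use a perturbed form of the certificate in [18]. Let $P$ be the projection onto $\ker L$. Then $P_{ii}\ge1-\mu$ and $\sum_{j\ne i}P_{ij}^2=P_{ii}(1-P_{ii})\le\mu(1-\mu)$. For any $b\in[2\mu,2-2\mu]^p$, the map
$$v\longmapsto\Big(P_{ii}^{-2}\Big(b_i-\sum_{j\ne i}P_{ij}^2v_j\Big)\Big)_{i\le p}$$
therefore sends the cube $[0,2/(1-\mu)]^p$ into itself. A fixed point $v$ gives a matrix $R_b=P\operatorname{diag}(v)P$ with diagonal $b$, with $0\preccurlyeq R_b\preccurlyeq4I$, and with $R_bL=0$.

Taking $b=\mathbf 1$ verifies (A2) with $M=4$. Theorems 2.1 and 2.2 then give the upper bounds for $\mathcal R$ in (2) and (3).

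Next put $e=-\tilde x_N-\psi$, so that $Z(\tilde x_N)=L-\operatorname{diag}(e)$. On the event of Theorem 2.1 we have $\sum_ie_i\ge0$. Apply part (2) of that theorem to $\Lambda=R_b/(2p)$, with $b_i=1+(1-2\mu)\operatorname{sign}e_i$. This gives
$$(1-2\mu)\sum_i|e_i|\le\sum_ib_ie_i=-R_b\bullet Z(\tilde x_N)\le Cp\,\rho(2),$$
which is the remaining upper bound.

*Lower bound in (1).* The minimax risk decreases with $N$, and $\rho(M_r)\asymp1$ for $N\le\lceil\sqrt p\rceil$. So we may assume $N\ge\sqrt p$. The classes $\mathcal F_r$ increase with $r$, and $\log M_r\asymp\log p$ when $p-r\le\lceil p^{0.99}\rceil$. So we may also assume $k:=p-r\ge p^{0.99}$.

Apply Lemma 3.1 with $q=\lceil(1-\kappa/4)p\rceil$, so that $d\asymp p$. Put
$$\beta=\frac{k}{(1-\kappa/2)p},\qquad t=w\min\Big\{1,\Big(\frac{\log(1/\beta)}{2m}\Big)^2\Big\}.$$
Since $k/p\le1-\kappa\le(1-\kappa/2)^2$, we have
$$\beta\le1-\kappa/2,\qquad\beta q\ge(1+\kappa/4)k,\qquad\log(1/\beta)\ge\tfrac12\log(p/k)\gtrsim\log(2M_r).$$
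Moreover $w\asymp\min(1,\sqrt{p/N})$ and $m\asymp\log p/\log(e+p/N)$. Considering $N\ge p$ and $N<p$ separately, we find $t\gtrsim\rho(M_r)$.

Let $0=y_0<\dots<y_m=w$ be the points at which $T_m(1-2y_j/w)=(-1)^j$. Let $\pi_j$ be the value at $-t$ of the $j$th Lagrange basis polynomial for these nodes. Then
$$f(-t)=\sum_{j=0}^m\pi_jf(y_j)\qquad(\deg f\le m).\tag{3.3}$$
The sign of $\pi_j$ is $(-1)^j$, and $\pi_0\ge1$. Taking $f=1$ and $f(y)=T_m(1-2y/w)$ in (3.3) gives
$$W:=\sum_{j\text{ even}}\pi_j=\frac{1+T_m(1+2t/w)}2\le e^{2m\sqrt{t/w}}\le\frac1\beta.$$
Define
$$\nu_0=W^{-1}\Big(\delta_{-t}+\sum_{j\text{ odd}}|\pi_j|\delta_{y_j}\Big),\qquad\nu_1=W^{-1}\sum_{j\text{ even}}\pi_j\delta_{y_j}.$$
By (3.3), these are probability measures whose first $m$ moments agree. Their smallest support points are $-t$ and $0$, and each of these points has mass at least $\beta$.

The matrix (3.2) thus equals $(1-w-t)I+L$ under $\nu_0$ and $(1-w)I+L$ under $\nu_1$, with $L\succcurlyeq0$ in both cases. By Chebyshev's inequality, with probability $1-o(1)$ at least $k$ of the $a_i$ equal the smallest support point. The first $k$ corresponding vectors $u_i$ span a uniform $k$-dimensional subspace contained in $\ker L$. By Proposition A.2, the model belongs to $\mathcal F_r$ with probability $1-o(1)$.

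Condition both priors on this event. Under each prior $\vartheta^*$ is now constant, and the two constants differ by $t$. The two laws of the sample are at total variation distance $o(1)$. The sum of the two Bayes risks of any estimator is therefore at least $t(1-o(1))$, and $\mathcal R(\mathcal F_r)\ge t/3$.

*Lower bound in (2).* Use the same priors with $\kappa=\mu/2$ and $r=\lceil\mu p/2\rceil$. Let $P$ be the projection onto the uniform subspace above. The leverages are at most $\max_i(1-P_{ii})$, which equals $\mu/2+o(1)$ with probability $1-o(1)$ by Proposition A.2. Thus $\mathcal R(\mathcal I_\mu)\gtrsim\rho(1)$. An estimator $\hat\psi$ yields the estimator $-p^{-1}\sum_i\hat\psi_i$ of $\vartheta^*$, whose error is at most $p^{-1}\sum_i|\hat\psi_i-\psi_i|$. This gives the lower bound for $\psi$.

*Lower bound in (3).* Keep the parameters of the last paragraph. Now $w\asymp1$ and $m\asymp\log p$. Let $\lambda\le w/2$ and $t=(\kappa\lambda/8)e^{-4m\sqrt{\lambda/w}}$.

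For $\deg f\le m$, interpolate $(f(z)-f(0))/z$ at the $m$ Chebyshev extreme points of $[\lambda,w]$, and evaluate at $-t$. This gives $f(-t)-f(0)=\int f\,d\xi$, where $\xi$ is a signed measure on $\{0\}\cup[\lambda,w]$ of total variation at most
$$\frac{2t}\lambda\,T_{m-1}\Big(1+\frac{2(\lambda+t)}{w-\lambda}\Big)\le\frac{2t}\lambda\,e^{4m\sqrt{\lambda/w}}=\frac\kappa4.$$

Let $\nu_0$ and $\nu_1$ be the normalized positive and negative parts of $\delta_{-t}-\delta_0-\xi$. Their first $m$ moments agree, and they are supported on $\{-t\}\cup[\lambda,w]$ and $\{0\}\cup[\lambda,w]$ respectively. Their smallest support points have mass at least $(1-\kappa/4)/(1+\kappa/4)\ge\beta$. All nonzero eigenvalues of $L$ are at least $\lambda$. The preceding argument now gives $\mathcal R(\mathcal I_{\mu,\lambda})\ge t/3$. $\square$

**Remark 3.1.** (1). For $3\le M\le p$, take $r=p-\lceil2p/M\rceil$. Then $r\ge p/4$ and $2M/3\le M_r\le M$, so Theorem 3.1(1) gives (1.5). The proof of the lower bound does not use the upper restriction on $N$.

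(2). We have $\rho(1)\to0$ exactly when $\liminf\log N/\log p\ge1$. Since surplus observations may be discarded, this condition is necessary and sufficient for uniformly consistent estimation of $\psi$ over $\mathcal I_\mu$. For example, it holds for $N=\lceil p/(\log p)^{100}\rceil$, although the number of factors may be proportional to $p$.

(3). Let $\Sigma_0=I$, so that $\vartheta^*=-1$, and let $p/N$ tend to a finite positive limit. The projection $P$ onto the lower half of the eigenvectors of $S$ is uniformly distributed, if ties are broken at random. Weak duality and Proposition A.2 show that the SAA value $\hat\vartheta_N$ satisfies
$$-\hat\vartheta_N\le(2+o(1))\operatorname{tr}(PS)/p$$
with probability tending to one. The right side converges to the mean of the lower half of the Marchenko–Pastur law, which is less than $1$. Thus the SAA is inconsistent in this regime.

## A Auxiliary results

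### A.1 Standard inequalities

**Proposition A.1.**

*(1). ([13, Chapter 5]) Under (A0), every $a$-Lipschitz function $H$ on $\mathbb R^{N\times p}$ satisfies $P(|H(\mathbf Y)-EH(\mathbf Y)|>t)\le2e^{-t^2/(2a^2)}$.*

*(2). ([25, Section 5.2]) If $O$ is uniform on $SO(p)$ and $H$ is $a$-Lipschitz for the Frobenius norm, then $P(|H(O)-EH(O)|>t)\le2e^{-pt^2/(Ca^2)}$.*

*(3). (Bernstein and Markov; see [20]) Let $\deg f\le m$ and $|f|\le1$ on $[0,4]$. Then $|f(z)|\le(1+\sqrt r)^{2m}$ whenever $z\in\mathbb C$ is within distance $r$ of $[0,4]$. Also $|f'|\le m^2/2$ on $[0,4]$.*

*(4). (Crouzeix and Palencia [6]) For a polynomial $f$ and a complex square matrix $X$, the norm $\|f(X)\|$ is at most $1+\sqrt2$ times the maximum of $|f|$ on the numerical range of $X$.*

*(5). ([2, Chapters 5 and 10]) Let $\Phi$ be convex on a Euclidean space, with $a$-Lipschitz gradient. The map $H\mapsto H-\nabla\Phi(H)/a$ is nonexpansive, and its iterates satisfy $\Phi(H_J)\le\Phi(H)+a|H-H_0|^2/(2J)$ for every $H$.*

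The form of Bernstein's bound in (3) holds because $1-z/2$ lies in the ellipse with foci $\pm1$ and major semiaxis $1+r/2$. The sum of the semiaxes of this ellipse is at most $(1+\sqrt r)^2$.

### A.2 Correlation matrices on a random subspace

The existence of a correlation matrix supported on a random subspace is the ellipsoid fitting problem [19]. Its sharp threshold is studied in [16], [9]. We need a norm bound in a much smaller range, which we prove by perturbing a multiple of the projection, as in the literature on that problem (see [17]).

**Proposition A.2.** *Let $P$ be a uniform orthogonal projection of rank $k\ge p^{0.99}$. Uniformly in $k$, with probability $1-o(1)$, we have $\max_i|P_{ii}-k/p|=o(1)$ and there is a correlation matrix $R$ with $R\preccurlyeq(p/k+o(1))P$.*

*Proof.* Put $\theta=k/p$ and $G=[P_{ij}^2]$. Then $EG=\alpha I+\beta\mathbf 1\mathbf 1^T$, where $0\le\beta\le1/p$ and $\alpha\ge\theta^2-1/p\ge\theta^2/2$. We first bound $\Xi=G-EG$.

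Write $P=OP_0O^T$ with $O$ uniform on $SO(p)$. By Proposition A.1(2), with probability $1-o(1)$,
$$\max_{i,j}|P_{ij}-\theta\delta_{ij}|\le p^{-1/2}\log p.\tag{A.1}$$
On this event every column of $\Xi$ has Euclidean norm at most $Cp^{-1/2}\log^2p$.

Let $\mathcal V=\{v:|v|\le1,\ \|v\|_\infty\le p^{-1/4}\}$. For $v,v'\in\mathcal V$, the function
$$v^TGv'=\operatorname{tr}(\operatorname{diag}(v)P\operatorname{diag}(v')P)$$
is $4p^{-1/4}$-Lipschitz in $O$. The symmetric convex body $\mathcal V$ has a $1/4$-net in its own norm with at most $9^p$ points. A union bound over pairs of net points gives $\sup_{v,v'\in\mathcal V}|v^T\Xi v'|\le Cp^{-1/4}$ with probability $1-o(1)$.

By separating its large coordinates, every unit vector can be written as $v+z$ with $v\in\mathcal V$ and $\|z\|_1\le p^{1/4}$. The column bound gives $|\Xi z|\le Cp^{-1/4}\log^2p$. Hence
$$\|\Xi\|\le Cp^{-1/4}\log^2p,\qquad\|G^{-1}\|\le2/\alpha.$$

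Put $e=\mathbf 1-\theta^{-1}G\mathbf 1$ and $y=G^{-1}e$. Since $(G\mathbf 1)_i=P_{ii}$, (A.1) gives $\|e\|_\infty\le\theta^{-1}p^{-1/2}\log p$. The matrix $(EG)^{-1}$ has norm at most $2/\alpha$ on $\ell_\infty$, and $y=(EG)^{-1}(e-\Xi y)$. Therefore
$$\|y\|_\infty\le\frac2\alpha\Big(1+\frac{2\sqrt p\,\|\Xi\|}\alpha\Big)\|e\|_\infty\le C\theta^{-5}p^{-1/4}\log^3p=o(1).$$
The matrix $R=P(\theta^{-1}I+\operatorname{diag}y)P$ is thus positive semidefinite and satisfies the stated bound. Its diagonal is $\theta^{-1}G\mathbf 1+Gy=\mathbf 1$. $\square$

## References

[1] A. Bakshi, A.V. Singh and X. Tan. Optimal spectrum estimation. arXiv:2609.30171, 2026.

[2] A. Beck. *First-Order Methods in Optimization*. SIAM, 2017.

[3] P.M. Bentler. A lower-bound method for the dimension-free measurement of internal consistency. *Social Science Research*, 1:343–357, 1972.

[4] T.T. Cai and M.G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 39:1012–1041, 2011.

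[5] L.J. Cronbach. Internal consistency of tests: analyses old and new. *Psychometrika*, 53:63–70, 1988.

[6] M. Crouzeix and C. Palencia. The numerical range is a $(1+\sqrt2)$-spectral set. *SIAM J. Matrix Anal. Appl.*, 38:649–655, 2017.

[7] M. Gao and K.F.C. Yiu. Asymptotic behaviors of semidefinite programming with a covariance perturbation.

[8] J. Jiao and Y. Han. Bias correction with jackknife, bootstrap, and Taylor series. *IEEE Trans. Inform. Theory*, 66:4392–4418, 2020.

[9] F. Koehler and Y. Sohn. Universality and sharp thresholds for ellipsoid fitting. arXiv:2608.27372, 2026.

[10] V. Koltchinskii. Asymptotically efficient estimation of smooth functionals of covariance operators. *J. Eur. Math. Soc.*, 23:765–843, 2021.

[11] W. Kong and G. Valiant. Spectrum estimation from samples. *Ann. Statist.*, 45:2218–2247, 2017.

[12] S. Kotekal. Variance estimation in compound decision theory under boundedness. *NeurIPS*, 2024.

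[13] M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.

[14] O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 113:221–253, 1999.

[15] C.Y. Li and A. Shkolnik. On minimum trace factor analysis: an old song sung to a new tune. arXiv:2402.02459, 2024.

[16] T. Misiakiewicz and G.G. Wen. The sharp SAT/UNSAT phase transition in random ellipsoid fitting. arXiv:2608.10184, 2026.

[17] A. Potechin, P. Turner, P. Venkat and A.S. Wein. Near-optimal fitting of ellipsoids to random points. *COLT*, 2023.

[18] J. Saunderson, V. Chandrasekaran, P.A. Parrilo and A.S. Willsky. Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting. *SIAM J. Matrix Anal. Appl.*, 33:1395–1416, 2012.

[19] J. Saunderson, P.A. Parrilo and A.S. Willsky. Diagonal and low-rank decompositions and fitting ellipsoids to random points. *IEEE Conference on Decision and Control*, 2013.

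[20] Q.I. Rahman and G. Schmeisser. *Analytic Theory of Polynomials*. Oxford University Press, 2002.

[21] A. Shapiro. Statistical inference of semidefinite programming. *Math. Program.*, 174:77–97, 2019.

[22] A. Shapiro and J.M.F. ten Berge. The asymptotic bias of minimum trace factor analysis, with applications to the greatest lower bound to reliability. *Psychometrika*, 65:413–425, 2000.

[23] L.A. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods*, 18:4335–4358, 1989.

[24] S. Thépaut and N. Verzelen. Optimal estimation of Schatten norms of a rectangular matrix. arXiv:2111.13551, 2021.

[25] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[26] Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*, 47:857–883, 2019.

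[27] A.R. Zhang, T.T. Cai and Y. Wu. Heteroskedastic PCA: algorithm, optimality, and applications. *Ann. Statist.*, 50:53–80, 2022.
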